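# THE DEPTH OF ROBUST SYMBOLIC COMPUTATION: CAPACITY WITH ONE AND TWO HIDDEN LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many symbolic states can a ReLU module of prescribed depth carry through a disturbed execution? For codes in $[-B,B]^d$, disturbances of radius $\sigma$, and horizon $T$, a recent theorem gives capacity $\lceil n\rceil^d$, where $n=B/(T\sigma)$. It is attained by unrestricted networks that translate each code ball onto its successor. We determine the capacity of such realizations at every depth. Two hidden layers attain the exact integer bound, using $O(d\lceil n\rceil^{d-1})$ neurons when $d\ge2$, none of which switches on a code ball. With one hidden layer of unlimited width, the capacity in fixed dimension is $n^{(d+1)/2+o(1)}$. The converse holds for almost every pair of permutations and every encoder. It also survives inexact transitions and a small power of $n$ switching neurons per ball. Its main ingredient is a sharp exponent for the rank of point–hyperplane sign matrices with a margin.

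## 1 INTRODUCTION

Neural implementations of automata must keep symbolic states apart while disturbances accumulate (Omlin & Giles, 1996; Maass & Orponen, 1996). The closest work is Anonymous (2027, Theorem 4 and Proposition 1). It bounds the number of states by $\lceil B/(T\sigma)\rceil^d$ when balls of radius $T\sigma$ are reachable, and it realizes every finite transition family of that size by ReLU maps that translate those balls. Its gates compute $\ell_\infty$ distances by repeated maxima, so their depth grows with $d$. Neither the bound nor the realization takes the architecture into account.

Memorization results bound the size needed to fit given points or their neighborhoods (Huang, 2003; Yun et al., 2019; Vardi et al., 2022; Egosi et al., 2025). Depth separations bound the width needed to approximate a given function (Eldan & Shamir, 2016; Safran, 2026). It is also well known that the kinks of a one-hidden-layer network extend along whole hyperplanes, which obstructs exact representation (He et al., 2020). In a capacity problem, however, the designer chooses the codes and can leave corridors for these hyperplanes. A converse must therefore cover every arrangement of codes. Ours adapts the method that Cohen et al. (2025) developed for point–line incidences in the plane.

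Our main result refines the capacity theorem to every depth (Theorem 1). On the constructive side, two hidden layers suffice at exact capacity, with an explicit size bound. On the converse side, the exponent $d$ improves to $(d+1)/2$ for one hidden layer, and a lattice construction attains this exponent. The converse follows from a rank bound for sign matrices (Theorem 3). All proofs are in the appendix.

## 2 FORMAL SETTING

### 2.1 Transition Families and Realizations

Fix positive integers $d,T$ and reals $B,\sigma>0$. Write
$$a=T\sigma,\qquad n=B/a,\qquad q=\lceil n\rceil .$$
Distances and closed balls $\mathbb B$ refer to $\ell_\infty$. A transition family is a finite collection of maps $r:S\to S$, where $|S|=N$. An *admissible encoder* is a map $\eta:S\to[-B,B]^d$ whose *code balls* $K_s=\mathbb B(\eta(s),a)$ are pairwise disjoint.

**Definition 1 (Realization).** A realization consists of an admissible encoder and ReLU networks $T_r:\mathbb R^d\to\mathbb R^d$ such that
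$$T_r(f)=f+\eta(r(s))-\eta(s)\qquad(s\in S,\ f\in K_s).\tag{1}$$

This is the property established in Proposition 1 of Anonymous (2027). Start at a code and add an arbitrary disturbance in $\mathbb B(0,\sigma)$ after each update. By induction, the set reachable at time $t\le T$ along a symbolic trace $(s_t)$ is exactly $\mathbb B(\eta(s_t),t\sigma)$. Nearest-code decoding is therefore correct at every step.

### 2.2 Depth and Kinks

**Definition 2 (Capacity at depth $h$).** Let $\mathrm{Cap}_h$ be the largest $N$ such that every transition family on $N$ states has a realization with at most $h$ hidden layers. Widths and weights are unrestricted, and the encoder may depend on the family.

A network with one hidden layer can be written as an affine map plus $\sum_jv_j\,\mathrm{ReLU}(\langle w_j,f\rangle-\theta_j)$. Using $\mathrm{ReLU}(-t)=\mathrm{ReLU}(t)-t$, merge terms with the same hyperplane and discard zero terms. We call the remaining hyperplanes its *kinks*. The derivative jumps across each kink, so the network is affine on a ball exactly when no kink meets the ball's interior.

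A network of any depth is *stable* on a ball if no preactivation vanishes there. Stable neurons require no case splitting in verification (Xiao et al., 2019).

**Running Example: A Controlled Flip.** Let $d=2$ and $a<B<2a$, and take the four codes $(\pm B,\pm B)$. A line that misses the interiors of the four squares can split them only into left and right or top and bottom. Hence the displacements in (1) for a one-hidden-layer module satisfy $v_{++}+v_{--}=v_{+-}+v_{-+}$. This fails for the transition that flips the second sign when the first is positive. Spreading the codes opens diagonal corridors, but uses space that could have held more states.

## 3 CAPACITY AT PRESCRIBED DEPTH

In this notation, Anonymous (2027) proves $\sup_h\mathrm{Cap}_h=q^d$.

**Theorem 1 (Horizon capacity at every depth).**

*(i) For every $h\ge2$, $\mathrm{Cap}_h=q^d$.*

*(ii) For fixed $d$, as $n\to\infty$,*
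$$\Big\lfloor\sqrt{n/(2d)}\Big\rfloor^{d+1}\ \le\ \mathrm{Cap}_1\ \le\ n^{(d+1)/2+o(1)} .$$

For $d\ge2$ and large $n$, two hidden layers are thus necessary and sufficient to attain the integer bound. At the level of exponents, one hidden layer needs dimension $2d-1$ to match two hidden layers in dimension $d$.

The converse holds under a weaker requirement than (1).

**Theorem 2 (One-hidden-layer converse).** *Fix $d\ge2$ and $0<\varepsilon<1$. Let $n\to\infty$ and $N\ge n^{(d+1)/2+\varepsilon}$. All but an $o(1)$ fraction of the pairs $(r_1,r_2)$ of permutations of $S$ have the following property. If $\eta$ is any admissible encoder and $T_1,T_2$ are one-hidden-layer networks with*
$$T_i(K_s)\subseteq K_{r_i(s)}\qquad(i=1,2,\ s\in S),\tag{2}$$
*then some $T_i$ has more than $n^{\varepsilon/(4d)}$ kinks meeting the interior of a single code ball.*

Condition (2) assumes neither exact outputs on codes nor reachable inner balls. In particular, it covers contracting modules. The next two propositions supply the realizations.

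**Proposition 1 (Two-hidden-layer realization).** *Let $N\le q^d$ and $m=\lceil N^{1/d}\rceil$. Every transition family on $N$ states has a realization whose modules have two hidden layers, have at most $dm^{d-1}+2dm$ hidden neurons each, and are stable on every code ball.*

**Proposition 2 (One-hidden-layer realization).** *Let $A\ge1$ be an integer with $2dA^2\le n$. Every transition family on at most $A^{d+1}$ states has a realization whose modules have one hidden layer, have at most $2dA^{d+1}+d$ neurons each, and are stable on every code ball.*

In both constructions the encoder is independent of the transitions. If the family contains the identity, all $N$ states occur at horizon $T$.

## 4 RANK FROM MARGIN

A kink that misses every code ball splits the codes with a margin. The transitions available to one hidden layer are controlled by the linear span of these splits.

**Definition 3 (Margin rank).** For $n>0$, let $R(n)$ be the largest real rank of a matrix with entries $\operatorname{sgn}t_{ij}$, where
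$$t_{ij}=z_i-\langle x_i,y_j\rangle-c_j,\qquad |t_{ij}|\ge1/n,$$
and $x_i,y_j\in[-1,1]^{d-1}$, $z_i\in[-1,1]$, $c_j\in\mathbb R$.

Rows $(x,z)$ are points and columns $(y,c)$ are hyperplanes. Points within distance $1/(dn)$ give equal rows, so $R(n)\le(2dn+1)^d$. The true exponent is about half as large.

**Theorem 3 (Sharp margin-rank exponent).** *For fixed $d\ge2$, $R(n)=n^{(d+1)/2+o(1)}$.*

**Remark 1 (Relation to incidence geometry).** Take $N$ points in $[-1,1]^d$, each on a hyperplane that is at distance at least $\delta$ from all the other points. Keep at least $N/d$ hyperplanes whose normals share a largest coordinate, and shift each by $\pm\delta/2$ in that coordinate. Differences of the resulting sign columns isolate single points, so $N\le dR(2/\delta)$. For $d=2$, Theorem 3 thus recovers the bound $N\le\delta^{-3/2-o(1)}$ of Cohen et al. (2025).

The anisotropic cells, the limiting branching function, and the comparison of an incidence lower bound with Fourier errors all come from that paper. The Fourier estimate is a high–low inequality in the tradition of Roth (1972) and Guth et al. (2019). Here we extract a well-distributed matching from a rank hypothesis, which supplies no incidences in advance, and carry out the comparison in every dimension at a point of differentiability.

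## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

The one-hidden-layer converse concerns fixed dimension, and its compactness proof gives no rate for the $o(1)$ term. Some restriction on kinks is necessary in Theorem 2. Without one, universal approximation (Leshno et al., 1993) gives (2) for every admissible encoder, although it does not give (1). We do not claim that the number of crossings in Theorem 2 or the width in Proposition 1 is optimal, and we give no training guarantee.

For realizations in the sense of (1), the first hidden layer gives capacity exponent $(d+1)/2$, the second gives the exact packing number, and further layers add no capacity.

## APPENDIX

Throughout, $D=d+1$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $d$. Dyadic cubes are half-open.

### A.1 Two-Hidden-Layer Realization

*Proof of Proposition 1.* Put $H=3B+a$. The neurons $\mathrm{ReLU}(f_i+H)$ are strictly active on all code balls, so $d$ neurons per layer carry $f$ stably. This settles $N=1$.

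For $m\ge2$, assign the states distinct indices $j\in\{0,\dots,m-1\}^d$ and use the codes $-B\mathbf 1+2Bj/(m-1)$. Since $m-1<n$, the spacing exceeds $2a$. For a given transition, let $v(j)\in[-2B,2B]^d$ be the displacement required by (1), with $v(j)=0$ at unused indices.

In each coordinate, place a ramp from $0$ to $1$ strictly inside each of the $m-1$ gaps between the balls. Each ramp uses two stable neurons. On the code balls, every function of a single index $j_i$ is an affine combination of these ramps.

The second layer uses gating by a large negative input, as in Huang (2003). For each $\xi\in\{0,\dots,m-1\}^{d-1}$ and output coordinate $l$, take the neuron
$$\mathrm{ReLU}\Big(v_l(\xi,j_d)+H-2H\sum_{i<d}\mathbf 1[j_i\ne\xi_i]\Big).$$
Its preactivation is strictly positive when $\xi=(j_1,\dots,j_{d-1})$ and strictly negative otherwise. Summing over $\xi$, subtracting $H$, and adding $f_l$ gives (1). The layers have $2d(m-1)+d$ and $dm^{d-1}+d$ neurons. ∎

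### A.2 One-Hidden-Layer Realization

We use an elongated grid like that of Elekes (2002) and a uniqueness argument from discrete tomography (cf. Katz, 1978). Write $[A]=\{0,\dots,A-1\}$ and $\Gamma=[A]^{d-1}\times[A^2]$.

**Lemma 1 (Ridge decomposition).** *Every function on $\Gamma$ has the form $\sum_{b\in[A]^{d-1}}g_b(z+\langle b,x\rangle)$.*

*Proof.* Suppose $w:\Gamma\to\mathbb R$ is orthogonal to all such functions, and put $P(X,Z)=\sum w(x,z)X^xZ^z$. Then $P(Z^{b_1},\dots,Z^{b_{d-1}},Z)=0$ for every $b$. Over the field $\mathbb R(Z)$, the polynomial $P$ has degree less than $A$ in each $X_i$ and vanishes on a product of $A$-element sets. Hence $P=0$ and $w=0$. ∎

*Proof of Proposition 2.* Assign the states distinct points $(x,z)\in\Gamma$, with codes $-B\mathbf 1+4da\,(Ax,z)$. This encoder is admissible because $4da>2a$ and $4daA^2\le2B$. For $b\in[A]^{d-1}$, set
$$\ell_b(f)=\frac1{4da}\Big(f_d+B+\sum_{i<d}\frac{b_i}{A}(f_i+B)\Big).$$
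On the ball indexed by $(x,z)$, this function is within $1/4$ of the integer $z+\langle b,x\rangle\in[dA^2]$.

For each pair of consecutive integers $j,j+1$ in that range, use two neurons to form a ramp in $\ell_b$ between $j+1/3$ and $j+2/3$. These at most $2dA^{d+1}$ neurons are stable. Their affine combinations include every $g_b(z+\langle b,x\rangle)$, and hence every displacement table by Lemma 1. Another $d$ neurons carry $f$. ∎

Lemma 1 also gives the lower bound in Theorem 3. Take rows $(x/A,z/A^2)$ and columns $(-b/A,(j+\frac12)/A^2)$, with $-1\le j<dA^2$. The margin is at least $1/(2A^2)$, and the sign columns span all functions on $\Gamma$. Thus $R(2A^2)\ge A^{d+1}$.

### A.3 Rescaling and Matching

Fix a matrix as in Definition 3, with $n\ge2$. Clipping each $c$ to $[-d-1,d+1]$ preserves the signs and the margin, so we assume this bound.

Given $x_0,y_0,z_0$ and $u,v>0$, substitute
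$$x'=\frac{x-x_0}u,\quad y'=\frac{y-y_0}v,\quad z'=\frac{z-\langle x,y_0\rangle-z_0}{uv},\quad c'=\frac{c+\langle x_0,y-y_0\rangle-z_0}{uv}.\tag{3}$$
Then $t':=z'-\langle x',y'\rangle-c'=t/(uv)$. A submatrix on which $x',y',z'$ are bounded by $1$ therefore has rank at most $R(nuv)$.

Taking $v=1$ and $y_0=0$ bounds the rank of the rows in a cube of side $u$. The same argument applies to columns, because $t$ is symmetric under $(x,z)\leftrightarrow(y,-c)$ and no bound on $c'$ is required. If the matrix is nonsingular, it follows that
$$\text{a cube of side }u\text{ contains at most }R(nu)\text{ rows, and likewise for columns.}\tag{4}$$

For dyadic $u,v\le1$, partition the entries $(x,z,y,c)$ into *$(u,v)$-cells* by specifying:

- the dyadic cube of side $u$ containing $x$;
- the dyadic cube of side $v$ containing $y$, whose lower corner we call $y_0$;
- the dyadic interval of length $uv$ containing $z-\langle x,y_0\rangle$.

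Each cell is a submatrix, and (3) bounds its rank by $R(nuv)$.

**Lemma 2 (Matching from rank).** *Let $\beta=1/(8d)$. Suppose the matrix is nonsingular of order $N\ge n$, and $n$ is large. There is a set $\Omega$ of entries, no two in one row or column, such that:*

*(a) $|\Omega|\gtrsim N/\log n$;*

*(b) $|t|\lesssim n^{-2\beta}$ on $\Omega$;*

*(c) each $(u,u)$-cell with dyadic $u\in[n^{-\beta},1]$ contains at most $R(nu^2)$ members of $\Omega$.*

*Proof.* Group the rows, and separately the columns, by dyadic cubes whose side lies in $(n^{-2\beta}/2,n^{-2\beta}]$. This divides the matrix into $O(n^{4d\beta})=O(\sqrt n)$ blocks. In a block containing both signs, every entry satisfies (b). Let $\Omega$ be a maximal set of entries from these mixed blocks that satisfies (c) and has no repeated row or column. Call a cell *full* if equality holds in (c).

By maximality, the matrix is covered by the constant-sign blocks, the rows and columns meeting $\Omega$, and the full cells. The column sets of any two of these submatrices are nested or disjoint. List the submatrices by decreasing number of columns, and remove from each the entries covered earlier. This removes only whole rows of that submatrix, so its rank does not increase.

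The resulting pieces partition the matrix. For each $u$, the ranks of the full cells sum to at most $|\Omega|$. Subadditivity of rank gives
$$N\le O(\sqrt n)+2|\Omega|+(1+\log_2n)|\Omega|,$$
which proves (a). ∎

### A.4 A High–Low Inequality

For a measure $\omega$ on $\mathbb R^d$, let $m_\omega(\lambda)$ be the supremum of its mass on cubes of side $1/\lambda$.

**Lemma 3 (Near incidences under a margin).** *Fix $C\ge1$. Let $\mu,\nu$ be probability measures on $[-C,C]^d$, with variables $(x,z)$ and $(y,c)$. Suppose that $t=z-\langle x,y\rangle-c$ satisfies $|t|\ge1/n$ on the product of their supports. Then, for $1\le K\le n$,*
$$K\,(\mu\times\nu)\{|t|\le C/K\}\ \lesssim_C\ \log(2n)\sup_{1\le\lambda\le n}\min\{1,\lambda/K\}\,\lambda^{D/2}\sqrt{m_\mu(\lambda)m_\nu(\lambda)} .$$

*Proof.* For a positive measure $\omega$ of mass at most one and any cube $J$ of side $\lambda$,
$$\int_J|\widehat\omega|^2\lesssim\lambda^dm_\omega(\lambda).\tag{5}$$
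To see this, majorize $\mathbf 1_J$ by a nonnegative function whose Fourier transform is $O(\lambda^d)$ and is supported in $[-1/\lambda,1/\lambda]^d$, and expand the square.

Put $\phi(\xi)=\iint e^{2\pi i\xi t}\,d\mu\,d\nu$. Choose a real Schwartz function $\chi$ on $\mathbb R^{d-1}$ with compactly supported Fourier transform and $\chi\ge1$ on $[-C,C]^{d-1}$. Set $\nu_1=\nu/\chi(y)\le\nu$ and $g_\xi(y)=\chi(y)\widehat\mu(\xi y,-\xi)$. Then
$$\phi(\xi)=\int g_\xi(y)e^{-2\pi i\xi c}\,d\nu_1 .$$
Let $\lambda\ge1$ and $\lambda/2\le|\xi|\le\lambda$. The transform of $g_\xi$ is supported in a ball of radius $O(\lambda)$. Fourier inversion, Cauchy–Schwarz, and Plancherel give
$$|\phi(\xi)|^2\le\|g_\xi\|_2^2\int_{|\theta|\lesssim\lambda}|\widehat{\nu_1}(\theta,\xi)|^2\,d\theta .$$
By (5), the second factor has integral $O(\lambda^dm_\nu(\lambda))$ over this range of $\xi$. The first factor equals
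$$|\xi|^{1-d}\int|\chi(\zeta/\xi)|^2\,|\widehat\mu(\zeta,-\xi)|^2\,d\zeta .$$
Summing (5) over cubes and using the decay of $\chi$ bounds its integral by $O(\lambda m_\mu(\lambda))$. Therefore
$$\int_{\lambda/2\le|\xi|\le\lambda}|\phi(\xi)|\,d\xi\lesssim\lambda^{D/2}\sqrt{m_\mu(\lambda)m_\nu(\lambda)} .\tag{6}$$

Let $\psi\ge0$ be smooth, supported in $[-1,1]$, positive on $[-\frac12,\frac12]$, and of integral one. Put $K_1=K/(2C)$. The margin gives $\psi(nt)=0$ on the supports. Hence the left side of the lemma is at most a constant times
$$\iint\big(K_1\psi(K_1t)-n\psi(nt)\big)\,d\mu\,d\nu=\int\big(\widehat\psi(\xi/K_1)-\widehat\psi(\xi/n)\big)\phi(\xi)\,d\xi .$$
The multiplier is $O(\min\{1,|\xi|/K,(n/|\xi|)^D\})$.

The range $|\xi|\le1$ contributes $O(1/K)$, which is controlled by the term $\lambda=1$. Apply (6) to the remaining dyadic ranges. There are $O(\log(2n))$ ranges with $\lambda\le n$. Since $m_\mu$ and $m_\nu$ are nonincreasing, the others are bounded by a geometric series controlled by the term $\lambda=n$. ∎

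### A.5 Sharp Margin-Rank Exponent

*Proof of Theorem 3.* The lower bound was proved in A.2. Let
$$\alpha=\limsup_{n\to\infty}\frac{\log R(n)}{\log n}\le d,$$
and suppose that $\gamma=\alpha-D/2>0$. Along a sequence $n\to\infty$, choose nonsingular matrices of order $n^{\alpha+o(1)}$ with margin $1/n$, and take $\Omega$ from Lemma 2. By the definition of $\alpha$,
$$R(\lambda)\le\lambda^\alpha n^{o(1)}\quad\text{uniformly for }1\le\lambda\lesssim n.\tag{7}$$

**Step 1: Uniform cell populations.** Let $m=\lfloor\log\log n\rfloor$, and let $\Lambda$ be the largest power of two with $\Lambda^m\le n^\beta$. Then $\Lambda=n^{o(1)}$ and $\Lambda^m=n^{\beta-o(1)}$. We use the $k=(m+1)^2$ cell partitions with $u,v\in\{1,\Lambda^{-1},\dots,\Lambda^{-m}\}$.

For each member of $\Omega$, record the populations of its $k$ cells, rounded down to powers of two. There are $O(\log n)^k=n^{o(1)}$ possible records. Keep the members with the most frequent record $(G(u,v))_{u,v}$. They form a fraction $\theta=n^{-o(1)}$ of $\Omega$.

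Now repeatedly empty any $(u,v)$-cell with fewer than $\theta G(u,v)/(2k)$ remaining members. At most $|\Omega|/G(u,v)$ cells of that partition meet the retained set, so at most half of the retained set is deleted in total. Rename the surviving set $\Omega$. It has size $n^{\alpha+o(1)}$, and every occupied $(u,v)$-cell has population $G(u,v)n^{o(1)}$, uniformly over cells and scales.

Let $u_1\le u$ and $v_1\le v$. If $y_1$ is the corner of a finer $y$-cube inside the cube with corner $y_0$, then $\langle x,y_1-y_0\rangle$ varies by $O(uv)$ on an $x$-cube of side $u$. Consequently,
$$\begin{gathered}\text{the }(u_1,v_1)\text{-cells meeting a given }(u,v)\text{-cell number }O\big((uv/(u_1v_1))^d\big),\\ \text{and their union lies in }O(1)\text{ of the }(u,v)\text{-cells.}\end{gathered}\tag{8}$$
Thus $\log_nG$ is Lipschitz in $(\log_n(1/u),\log_n(1/v))$, up to a uniform additive $o(1)$. By the Arzelà–Ascoli argument, along a subsequence there is a Lipschitz function $F$ on $[0,\beta]^2$ with
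$$G(u,v)=n^{\alpha-F(\log_n(1/u),\,\log_n(1/v))+o(1)}$$
uniformly. There are $O(1)$ cells at scale $(1,1)$, so $F(0,0)=0$. Lemma 2(c) and (7) give
$$F(\tau,\tau)\ge2\alpha\tau=(D+2\gamma)\tau .$$

**Step 2: A point of differentiability with diagonal growth.** Let $L\ge1$ be a Lipschitz constant for $F$, and let $\epsilon>0$ be small. By the theorems of Rademacher and Fubini, there is $w\in(0,\epsilon)$ such that $F$ is differentiable at $(\tau+w,\tau)$ for almost every $\tau\in[0,\beta-w]$. The function
$$\Phi(\tau)=F(\tau+w,\tau)-(D+\gamma)\tau$$
satisfies $\Phi(0)\le L\epsilon$ and $\Phi(\tau)\ge\gamma\tau-L\epsilon$.

For each $\ell\in(L\epsilon,2L\epsilon)$, consider the last $\tau$ with $\Phi(\tau)\le\ell$. It lies in $(0,3L\epsilon/\gamma]$ and satisfies $\Phi(\tau)=\ell$. Lipschitz functions on the line map null sets to null sets, so one of these last times gives a point $p=(\tau+w,\tau)$ at which $F$ is differentiable. For sufficiently small $\epsilon$, we have $p\in(0,\beta/4)^2$ and $F(p)\le\gamma\beta/4$.

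For $0\le\tau\le\beta/2$, define
$$U(\tau)=F(p+(\tau,\tau))-F(p),\qquad V_i(\tau)=F(p+\tau e_i)-F(p),\qquad V=V_1+V_2 .$$
The choice of a last time and differentiability give, respectively,
$$U(\tau)\ge(D+\gamma)\tau,\qquad U(\tau)-V(\tau)=o(\tau)\quad(\tau\downarrow0).\tag{9}$$

**Step 3: Rescaling one cell.** Choose scales $u,v$ from Step 1 whose exponents tend to $p$. Let $Q$ consist of the members of $\Omega$ in one occupied $(u,v)$-cell, so that $|Q|=n^{\alpha-F(p)+o(1)}$. Apply (3) with the lower corners of that cell. Let $\mu$ and $\nu$ be the laws of $(x',z')$ and $(y',c')$ for a uniform member of $Q$.

By Lemma 2(b), members of $Q$ satisfy $|t'|\lesssim n^{-\beta}$. In particular, $c'$ is bounded, so both measures have bounded support. On the product of the supports, $|t'|\ge1/n$.

Let $K=n^{\tau+o(1)}$ be a power of $\Lambda$, with $0\le\tau\le\beta/2$. Let $X$ and $Y$ be the dyadic cubes of side $1/K$ containing $(x',z')$ and $(y',c')$. Within $Q$, the values of $X$ are exactly the $(u/K,v)$-cells.

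On a $y$-cube of side $v/K$ with corner $y_1$, put $y_1'=(y_1-y_0)/v$. Up to a constant depending on that cube, $(z-\langle x,y_1\rangle)/(uv)$ equals
$$z'-\langle x',y_1'\rangle=c'+t'+\langle x',y'-y_1'\rangle=c'+O(1/K).$$
Hence, within $Q$, each value of $Y$ meets $O(1)$ of the $(u,v/K)$-cells, and conversely. The same identity shows that each value of $(X,Y)$ meets $O(K)$ of the $(u/K,v/K)$-cells, since these cut the displayed quantity into intervals of length $K^{-2}$.

Uniformity and (8) now give three facts.

- The variables $X$ and $Y$ take at most $n^{V_1(\tau)+o(1)}$ and $n^{V_2(\tau)+o(1)}$ values, respectively.
- We have $m_\mu(K)m_\nu(K)\le n^{-V(\tau)+o(1)}$.
- Each value of $(X,Y)$ has probability at most $Kn^{-U(\tau)+o(1)}$.

**Step 4: A lower bound on near incidences.** Draw the row from $\mu$ and the column from $\nu$ independently. If their pair of cubes belongs to the support of $(X,Y)$, then $|t'|\le C/K$ for a constant $C=C(d)$. Write $\pi$ for probability mass functions and $\mathsf H$ for Shannon entropy. By Jensen's inequality, this event has probability
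$$\mathbb E\,\frac{\pi_X(X)\pi_Y(Y)}{\pi_{X,Y}(X,Y)}\ \ge\ \exp\big(\mathsf H(X,Y)-\mathsf H(X)-\mathsf H(Y)\big).$$
The first and third facts in Step 3 therefore yield
$$K\,(\mu\times\nu)\{|t'|\le C/K\}\ \ge\ n^{U(\tau)-V(\tau)-o(1)}.\tag{10}$$

**Step 5: An upper bound and the contradiction.** Put $\kappa=\min\{\gamma/2,1\}$ and
$$E(\tau)=\tfrac12\big(D\tau-V(\tau)\big),\qquad M=\max_{0\le\tau\le\beta/2}\big(E(\tau)+\kappa\tau\big)\ge0 .$$
We claim that
$$\lambda^{D/2}\sqrt{m_\mu(\lambda)m_\nu(\lambda)}\le n^{M+o(1)}\lambda^{-\kappa}\qquad(1\le\lambda\le n).\tag{11}$$
For $\lambda\le n^{\beta/2}$, round $\lambda$ down to a power of $\Lambda$ and use the second fact in Step 3.

Now let $\lambda=n^\tau$ with $\beta/2\le\tau\le1$. Under the inverse of (3), a cube of side $1/\lambda$ in either row or column space maps into a cube of side $O(1/\lambda)$. Members of $Q$ have distinct rows and distinct columns, so (4) and (7) give
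$$m_\mu(\lambda),\ m_\nu(\lambda)\le n^{\alpha(1-\tau)+o(1)}/|Q|=n^{F(p)-\alpha\tau+o(1)}.$$
Up to $o(1)$, the left side of (11) then has exponent at most $F(p)-\gamma\tau\le-\gamma\tau/2$. This proves (11).

Since $\kappa\le1$, we have $\min\{1,\lambda/K\}\lambda^{-\kappa}\le K^{-\kappa}$. Combining Lemma 3 with (10) and (11), and letting $n\to\infty$, gives
$$U(\tau)-V(\tau)\le M-\kappa\tau\qquad(0\le\tau\le\beta/2).\tag{12}$$
On the other hand, (9) gives $U(\tau)-V(\tau)\ge\kappa\tau+2E(\tau)$. At a point $\tau$ attaining $M$, this lower bound equals $2M-\kappa\tau$. Hence $M=0$.

Inequality (12) now reads $U(\tau)-V(\tau)\le-\kappa\tau$, which contradicts the second statement in (9). Thus $\alpha\le D/2$. ∎

### A.6 One-Hidden-Layer Converse

We first recall the packing argument of Anonymous (2027). The box $[-B,B]^d$ is covered by $q^d$ cubes of side at most $2a$, and each contains at most one code of an admissible encoder. Therefore
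$$N\le q^d.\tag{13}$$

*Proof of Theorem 2.* We may assume (13). Rescale so that $a=1$ and $B=n$. Put $k=n^{\varepsilon/(4d)}$ and $\rho=1/(4dk)$. We count the pairs $(r_1,r_2)$ that admit (2) with at most $k$ kinks of each network meeting the interior of each code ball.

*Test points.* Inside the unit-volume cube $\mathbb B(\eta(s),1/2)$, the points within distance $\rho$ of a given hyperplane have volume at most $2d\rho=1/(2k)$. This follows by integrating along a largest coordinate of its normal. Kinks that miss the interior of $K_s$ are at distance at least $1/2$ from this cube. Some point of the cube is therefore at distance at least $\rho$ from all kinks of $T_i$. Rounding it gives
$$f_{i,s}\in K_s\cap\rho\mathbb Z^d$$
at distance at least $\rho/2$ from all kinks of $T_i$.

*A small linear space.* Let $W_i\subseteq\mathbb R^S$ be spanned by the evaluations at $(f_{i,s})_s$ of the affine functions and of all neurons whose hyperplanes are at distance at least $\rho/2$ from these points. The space depends only on the test points, and it contains the evaluations of each coordinate of $T_i$.

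Divide the points by $2n$ and sort the hyperplanes into $d$ classes by a largest coordinate of the normal. After that coefficient is normalized to one, each class has the form in Definition 3, with margin $\rho/(4n)$. Since $\mathrm{ReLU}(\pm t)=(\pm t+t\operatorname{sgn}t)/2$ and $t$ is affine, Theorem 3 gives
$$\dim W_i\le(d+1)\big(1+dR(16dkn)\big)\le n^{D/2+\varepsilon/4+o(1)}=o(N/\log n).$$

*Counting.* The following data determine $(r_1,r_2)$.

1. The integer parts of all codes. There are $O(n^d)^N$ possibilities.
2. All test points. Given item 1, there are $O(k^{2d})^N$ possibilities.
3. The integer parts of all outputs $T_i(f_{i,s})\in[-2n,2n]^d$. For each $i$ and output coordinate, these are determined by a face of an arrangement of $O(nN)$ hyperplanes in $W_i$. An arrangement of $J$ hyperplanes in dimension $e$ has at most $(2J+1)^e$ faces. Since $N\le q^d$, there are $\exp(o(N))$ possibilities in total.
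4. Each value $r_i(s)$ among the remaining candidates. Its code is within distance $1$ of $T_i(f_{i,s})$, and codes are more than $2$ apart. Items 1 and 3 therefore leave $O(1)$ candidates.

The number of pairs is thus at most $O(n^{d+\varepsilon/2})^N$. This is $o(N!^2)$, because
$$N!^2\ge(N/3)^{2N}\ge(n^{d+1}/9)^N.\qquad∎$$

### A.7 Horizon Capacity at Every Depth

*Proof of Theorem 1.* Part (i) follows from (13) and Proposition 1. Proposition 2 gives the lower bound in (ii). For $d=1$, the upper bound in (ii) is (13).

For $d\ge2$, a one-hidden-layer realization satisfies (2) and has no kink meeting the interior of a code ball. Theorem 2 therefore gives $\mathrm{Cap}_1<n^{(d+1)/2+\varepsilon}$ for every fixed $\varepsilon\in(0,1)$ and all sufficiently large $n$. ∎
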